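\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A short proof of the Pontryagin principle]{A short proof of the Pontryagin principle of Blot and Yilmaz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the maximum principle of Blot and Yilmaz for problems with a fixed horizon and finitely many terminal constraints. The state lies in a Banach space, and the optimal control is a normalized piecewise continuous function with values in a metric space. The dynamics and the integrand are continuous together with their differentials in the state. The terminal functions need to be Fr\'echet differentiable only at the optimal endpoint, the equality constraints being continuous near it. We use the amounts by which a candidate multiplier violates the maximum condition as the widths of needlelike variations. One application of Brouwer's theorem in the space of multipliers then gives the principle, with no static multiplier rule, no separation of convex sets and no implicit function theorem.
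\end{abstract}
\maketitle

\section{Introduction}
We study the problem of Bolza
\[
({\mathcal B})
\left\{
\begin{array}{cl}
\text{Maximize} & J(x,u) := \int_0^T f^0(t,x(t),u(t))\,dt + g^0(x(T)) \\
\text{subject to} & x \in PC^1([0,T], \Omega),\ u \in PC^0([0,T], U)\\
 & x'(t) = f(t,x(t), u(t)), \quad x(0) = \xi_0\\
 & g^{\alpha}(x(T)) \geq 0 \quad (1 \le \alpha \le m)\\
 & h^{\beta}(x(T)) = 0 \quad (1 \le \beta \le q).
\end{array}\right.
\]
The data are a horizon $T>0$, an open subset $\Omega$ of a real Banach space $E$, a point $\xi_0\in\Omega$, a nonempty metric space $U$, two mappings $f^0$ and $f$ from $[0,T]\times\Omega\times U$ into $\R$ and $E$ respectively, and functions $g^\alpha, h^\beta:\Omega\to\R$. The spaces $PC^0$ and $PC^1$ are described in Section 2. The Hamiltonian is
\[
H_B(t,\xi,\zeta,p,\lambda_0):=\lambda_0 f^0(t,\xi,\zeta)+p\,f(t,\xi,\zeta),
\]
where $p$ belongs to the dual space $E^*$. Taking $f^0=0$ gives the problem of Mayer $(\mathcal M)$.

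A control is \emph{normalized} if it is right continuous on $[0,T)$ and left continuous at $T$. Every control can be normalized by changing finitely many of its values, which affects neither the state nor the criterion.

For a solution $(x_0,u_0)$ we write $z:=x_0(T)$. The following qualification conditions, where $i\in\{0,1\}$, come from \cite{Mi} and \cite{BY1}.
\[
(QC,i)
\left\{
\begin{array}{l}
\text{The only } (c_\alpha)_{i\le\alpha\le m}\in\R_+^{m+1-i} \text{ and } (d_\beta)_{1\le\beta\le q}\in\R^q \text{ such that}\\
c_\alpha g^\alpha(z)=0 \text{ for } 1\le\alpha\le m \text{ and}\\
\sum_{\alpha=i}^m c_\alpha Dg^\alpha(z)+\sum_{\beta=1}^q d_\beta Dh^\beta(z)=0 \text{ are the zero vectors.}
\end{array}\right.
\]
Our purpose is to give a simpler proof of the two theorems of Blot and Yilmaz \cite{BY1}.

\begin{theorem}\label{th11}
Let $(x_0,u_0)$ solve $(\mathcal B)$, with $u_0$ normalized. Suppose that:
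\begin{itemize}
\item[(A1)] $g^0,\dots,g^m$ are Fr\'echet differentiable at $z$;
\item[(A2)] $h^1,\dots,h^q$ are Fr\'echet differentiable at $z$ and continuous near $z$;
\item[(A3)] $f^0$ is continuous, and its partial Fr\'echet differential $D_2f^0$ in the state exists and is continuous on $[0,T]\times\Omega\times U$;
\item[(A4)] the same is true of $f$ and $D_2f$.
\end{itemize}
Then there are $(\lambda_\alpha)_{0\le\alpha\le m}\in\R^{1+m}$, $(\mu_\beta)_{1\le\beta\le q}\in\R^q$ and $p\in PC^1([0,T],E^*)$ with the following properties.

\noindent{\bf Part (I)}
\begin{itemize}
\item[(NN)] At least one of the $\lambda_\alpha$, $\mu_\beta$ is nonzero.
\item[(Si)] $\lambda_\alpha\ge0$ for $0\le\alpha\le m$.
\item[(S$\ell$)] $\lambda_\alpha g^\alpha(z)=0$ for $1\le\alpha\le m$.
\item[(TC)] $p(T)=\sum_{\alpha=0}^m\lambda_\alpha Dg^\alpha(z)+\sum_{\beta=1}^q\mu_\beta Dh^\beta(z)$.
\item[(AE)] $p'(t)=-D_2H_B(t,x_0(t),u_0(t),p(t),\lambda_0)$ wherever $u_0$ is continuous.
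\item[(MP)] $H_B(t,x_0(t),\zeta,p(t),\lambda_0)\le \bar H(t):=H_B(t,x_0(t),u_0(t),p(t),\lambda_0)$ for all $t\in[0,T]$ and $\zeta\in U$.
\item[(CH)] $\bar H$ is continuous on $[0,T]$.
\end{itemize}
{\bf Part (II)} If the time derivatives $\partial_1f^0$ and $\partial_1f$ exist and are continuous on $[0,T]\times\Omega\times U$, then $\bar H\in PC^1([0,T],\R)$, and $\bar H'(t)=\partial_1H_B(t,x_0(t),u_0(t),p(t),\lambda_0)$ wherever $u_0$ is continuous.

\noindent{\bf Part (III)} Under $(QC,1)$, $(\lambda_0,p(t))\ne(0,0)$ for every $t\in[0,T]$.
\end{theorem}

\begin{theorem}\label{th12}
Let $(x_0,u_0)$ solve $(\mathcal M)$, with $u_0$ normalized, and suppose (A1), (A2) and (A4). Then there are $(\lambda_\alpha)$, $(\mu_\beta)$ and $p$ for which Parts (I) and (II) above hold with $f^0=0$, as well as the following.

\noindent{\bf Part (III)} Under $(QC,0)$, $p(t)\neq0$ for every $t\in[0,T]$.
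\end{theorem}

In \cite{BY1} the normalization is made in Section 2.3 and is left implicit in the statements. We display it because (MP) and (CH) can fail without it; see Subsection \ref{ss21}.

Proofs by needlelike variations usually follow one of two routes. The original one \cite{PBGM}, of which \cite{MR} is a recent exposition, builds a convex cone of variations. It proves an open mapping theorem on cones by means of a right inverse and a topological argument, and obtains the multipliers by separation.

The second route attaches a static problem to every packet of needles, applies a multiplier rule to each, and finds common multipliers by the finite intersection property. It is followed in \cite{Mi} and \cite{BY1}, and in the simple proofs given for smooth data by Korytowski \cite{Ko} and by Dmitruk and Osmolovskii \cite{DO}. It needs either a multiplier rule on a cone or an extension of the endpoint mapping to negative widths. Under (A1) and (A2) the rule is itself a substantial result: \cite{BY1} quotes it from \cite{Bl}, which relies on the implicit function theorem of Halkin \cite{Ha}, which relies on Brouwer's theorem. Other self-contained or elementary proofs of the classical principle can be found in \cite{MI} and \cite{Io}.

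We keep the needles but let the multiplier choose their widths. If the principle fails, then each candidate multiplier $\ell\neq0$ with the correct signs violates (MP) at one of finitely many pairs $(t_i,v_i)$, by an amount of the form $\ell\cdot w_i$. We give the $i$th needle the width $(\ell\cdot w_i)^+$. To first order, the resulting change in the criterion and the constraints has a scalar product with $\ell$ which is a sum of squares. After accounting for the signs, we obtain a vector field on the space of multipliers which points outward on small spheres, and a zero of this field yields a better admissible process. The proof is simplified in the following ways.
\begin{itemize}
\item The computation \eqref{eq43} and a direct use of Brouwer's theorem replace the static multiplier rule of the second route, and the cone, open mapping and separation arguments of the first. No discussion of rank or of interior points arises.
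\item There is a single packet of needles, placed at distinct times. Its widths are nonnegative by construction, so nothing has to be extended.
\item We use neither the resolvent nor the linearized state equation, and the problem of Bolza is not reduced to that of Mayer. The estimates on needles, which \cite{BY1} partly quotes from \cite{Mi}, come down to two short lemmas proved in full.
\end{itemize}

Several ingredients are borrowed. The increment formula \eqref{eq33} is classical and goes back at least to Rozonoer \cite{Ro}. That an outward field on a ball has a zero is the well-known acute angle lemma \cite[Section 9.1]{Ev}. Positive parts of gains are used to build a fixed point mapping in Nash's proof of the existence of equilibria \cite{Na}. For Parts (II) and (III) we follow the arguments of \cite{BY1}. Our contribution is the parametrization of the needles by the multiplier in Subsections \ref{ss41} and \ref{ss42}, which we have not seen elsewhere.

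Apart from basic calculus and differential equations, only Brouwer's theorem is quoted, and Remark \ref{rem51} shows that any proof of Theorem \ref{th11} also proves that theorem. We do not treat the G\^ateaux and Hadamard assumptions of the later paper \cite{BY2}.

\section{Function spaces}
\subsection{Controls and states}\label{ss21}
For a metric space $Y$, the space $PC^0([0,T],Y)$ consists of the functions which have one-sided limits in $Y$ everywhere and finitely many discontinuities. The range of such a function has compact closure. For an open subset $O$ of a Banach space, $PC^1([0,T],O)$ consists of the $O$-valued primitives of piecewise continuous functions. Differential equations are required to hold outside a finite set. Those considered here then hold at every continuity point of the control.

If an optimal control is not normalized, the theorems apply to its normalization, which agrees with it at all its continuity points. One cannot ask for more. Take $U=[0,1]$, $f^0(t,\xi,\zeta)=\zeta$, $f=0$, $g^0=0$ and no terminal constraint. A control equal to $1$ except at a single time is optimal, and it violates (MP) and (CH) at that time.

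\subsection{Three classical facts}
We use Gronwall's inequality and the following results.
\begin{itemize}
\item[(F1)] (Cauchy--Lipschitz.) Let $X$ be a Banach space, $K$ a metric space and $u\in PC^0([0,T],K)$. Let $\varphi:[0,T]\times X\times K\to X$ be continuous, and Lipschitz in its second variable uniformly in the others. For each $(s,\xi)\in[0,T]\times X$, the problem $x'=\varphi(t,x,u(t))$, $x(s)=\xi$ has exactly one solution in $PC^1([0,T],X)$. This is the usual global theorem, applied successively on the intervals of continuity of $u$.
\item[(F2)] If $\varphi$ is a continuous mapping between metric spaces and $\Gamma$ is a compact subset of its domain, then $d(\varphi(x),\varphi(y))\to0$ as $d(x,y)\to0$, uniformly for $y\in\Gamma$. Otherwise a convergent subsequence in $\Gamma$ would contradict continuity.
\item[(F3)] (Brouwer.) A continuous mapping of a closed ball of a finite-dimensional Euclidean space into itself has a fixed point.
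\end{itemize}

\subsection{Multipliers and adjoint functions}
From now on the assumptions of Theorem \ref{th11} are in force. Set
\[
I:=\{0\}\cup\{\alpha\in\{1,\dots,m\}: g^\alpha(z)=0\},\qquad \Lambda:=\R^I\times\R^q .
\]
We give $\Lambda$ its Euclidean scalar product and norm $|\cdot|$, and denote by $e_\alpha$, $\alpha\in I$, the coordinate vectors of the first factor. For $\ell=(\lambda,\mu)\in\Lambda$ we put $\lambda_\alpha:=0$ when $\alpha\notin I$, so that (S$\ell$) holds.

By (F1), applied with $K=\overline{u_0([0,T])}$, the linear problem (AE), (TC) has a unique solution $p_\ell\in PC^1([0,T],E^*)$ for each $\ell\in\Lambda$. By uniqueness, $p_\ell$ is linear in $\ell$, and hence so is
\[
H_\ell(t,\xi,\zeta):=H_B(t,\xi,\zeta,p_\ell(t),\lambda_0).
\]
We can therefore define $w(t,\zeta)\in\Lambda$ by
\begin{equation}\label{eq21}
\ell\cdot w(t,\zeta)=H_\ell(t,x_0(t),\zeta)-H_\ell(t,x_0(t),u_0(t))\qquad(\ell\in\Lambda).
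\end{equation}
Like $u_0$, the function $w(\cdot,\zeta)$ is right continuous on $[0,T)$ and left continuous at $T$. Thus all of Part (I) except (CH) will follow once we find $\ell\in\Lambda\setminus\{0\}$ such that
\begin{equation}\label{eq22}
\lambda_\alpha\ge0\quad(\alpha\in I),\qquad \ell\cdot w(t,\zeta)\le0\quad(0\le t<T,\ \zeta\in U).
\end{equation}

\section{The needlelike variations}
\subsection{Definition}
Fix distinct times $t_1,\dots,t_N\in[0,T)$ and values $v_1,\dots,v_N\in U$, and put $w_i:=w(t_i,v_i)$. For $a\in\R^N$ write $\|a\|:=\sum_i|a_i|$. When $a\in\R^N_+$ is small, the \emph{needles} $[t_i,t_i+a_i)$ are disjoint subsets of $[0,T)$. Let $u_a\in PC^0([0,T],U)$ be equal to $v_i$ on the $i$th needle and to $u_0$ off the needles.

\subsection{Properties of continuity}
\begin{lemma}\label{lem31}
For small $a\in\R^N_+$ the problem $x'=f(t,x,u_a)$, $x(0)=\xi_0$ has a solution $x_a\in PC^1([0,T],\Omega)$, equal to $x_0$ when $a=0$, such that $a\mapsto x_a$ (in the uniform norm) and
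\[
a\mapsto\Delta(a):=\int_0^T\big[f^0(t,x_a(t),u_a(t))-f^0(t,x_0(t),u_0(t))\big]\,dt
\]
are Lipschitz.
\end{lemma}

\begin{proof}
The set $K:=\overline{u_0([0,T])}\cup\{v_1,\dots,v_N\}$ is compact, and so is $\Gamma:=\{(t,x_0(t),\zeta):t\in[0,T],\ \zeta\in K\}$. Since $\Omega$ is open, (F2) gives $\rho,L>0$ such that $f$, $f^0$, $D_2f$ and $D_2f^0$ are defined and bounded by $L$ on the tube
\[
\{(t,\xi,\zeta): t\in[0,T],\ \|\xi-x_0(t)\|\le\rho,\ \zeta\in K\}.
\]
On this tube $f$ and $f^0$ are $L$-Lipschitz in $\xi$. The radial retraction $\pi(y):=\rho y/\max(\rho,\|y\|)$ is $2$-Lipschitz on $E$. Hence
\[
\tilde f(t,\xi,\zeta):=f\big(t,x_0(t)+\pi(\xi-x_0(t)),\zeta\big)
\]
is continuous on $[0,T]\times E\times K$, bounded by $L$, and $2L$-Lipschitz in $\xi$.

Let $x_a$ be the solution of $x'=\tilde f(t,x,u_a)$, $x(0)=\xi_0$ given by (F1). For $a=0$ it is $x_0$. The controls $u_a$ and $u_b$ agree outside a set of length at most $\|a-b\|$, so
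\[
\|x_a(t)-x_b(t)\|\le 2L\|a-b\|+2L\int_0^t\|x_a(s)-x_b(s)\|\,ds .
\]
Gronwall's inequality gives $\|x_a-x_b\|_\infty\le C\|a-b\|$ with $C:=2Le^{2LT}$. In particular, when $C\|a\|\le\rho$, the function $x_a$ stays in the tube, where $\tilde f=f$. The same splitting of the integral gives $|\Delta(a)-\Delta(b)|\le(2L+LTC)\|a-b\|$.
\end{proof}

\subsection{Properties of differentiability}
Put $y_a:=x_a-x_0$, so that $\|y_a\|_\infty=O(\|a\|)$. We record the effect of the needles in the vector
\[
F(a):=\big((F_\alpha(a))_{\alpha\in I},\ (h^\beta(x_a(T)))_{1\le\beta\le q}\big)\in\Lambda,
\]
where
\begin{equation}\label{eq31}
F_0(a):=\Delta(a)+Dg^0(z)y_a(T),\qquad F_\alpha(a):=Dg^\alpha(z)y_a(T)\quad(\alpha\ne0).
\end{equation}
The $g^\alpha$ are replaced by their differentials because they may be discontinuous at points arbitrarily close to $z$.

\begin{lemma}\label{lem32}
$F$ is continuous on a neighborhood of $0$ in $\R^N_+$, and
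\begin{equation}\label{eq32}
F(a)=\sum_{i=1}^N a_iw_i+o(\|a\|)\qquad(a\to0).
\end{equation}
\end{lemma}

\begin{proof}
Continuity follows from Lemma \ref{lem31} and (A2). Since $\Lambda$ is finite-dimensional, it suffices to check \eqref{eq32} after scalar multiplication by a fixed $\ell\in\Lambda$. By (A2), (TC) and $h^\beta(z)=0$,
\[
\ell\cdot F(a)=\lambda_0\Delta(a)+p_\ell(T)y_a(T)+o(\|a\|).
\]
Integrating $(p_\ell y_a)'$ and using (AE) and $y_a(0)=0$, we get
\begin{multline}\label{eq33}
\lambda_0\Delta(a)+p_\ell(T)y_a(T)\\
=\int_0^T\big[H_\ell(t,x_a,u_a)-H_\ell(t,x_0,u_0)-D_2H_\ell(t,x_0,u_0)\,y_a\big]\,dt .
\end{multline}
Off the needles $u_a=u_0$, and the mean value inequality bounds the absolute value of the integrand by
\[
\|y_a\|_\infty\sup_{0\le\theta\le1}\|D_2H_\ell(t,x_0+\theta y_a,u_0)-D_2H_\ell(t,x_0,u_0)\|.
\]
This is $o(\|a\|)$ uniformly in $t$, by (F2) applied to $D_2H_\ell$ and $\Gamma$.

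On the $i$th needle $u_a=v_i$. There the integrand tends uniformly to $\ell\cdot w_i$ as $a\to0$, because $H_\ell$ is continuous, $u_0$ is right continuous at $t_i$ and $\|y_a\|_\infty\to0$. So this needle contributes $a_i\,\ell\cdot w_i+o(\|a\|)$ to the integral.
\end{proof}

\section{Proof of the principle for the problem of Bolza}
Suppose that no $\ell\ne0$ satisfies \eqref{eq22}. We choose a packet of needles, and then widths for which the varied process is admissible and better than $(x_0,u_0)$. We write $s^+:=\max(s,0)$ and $s^-:=\max(-s,0)$.

\subsection{Choice of the needles}\label{ss41}
The unit sphere of $\Lambda$ is covered by the open sets $\{\ell:\lambda_\alpha<0\}$, with $\alpha\in I$, and $\{\ell:\ell\cdot w(t,\zeta)>0\}$, with $(t,\zeta)\in[0,T)\times U$. By compactness there are finitely many pairs $(t_i,v_i)\in[0,T)\times U$ such that, with $w_i:=w(t_i,v_i)$, the function
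\begin{equation}\label{eq41}
Q(\ell):=\sum_{i=1}^N\big((\ell\cdot w_i)^+\big)^2+\sum_{\alpha\in I}(\lambda_\alpha^-)^2
\end{equation}
has a positive minimum on the unit sphere. This remains true after a small change of the $w_i$. Since each $w(\cdot,v_i)$ is right continuous, we may move the $t_i$ slightly to the right and make them distinct, so that Section 3 applies. By homogeneity there is $\delta>0$ such that $Q(\ell)\ge(m+2)\delta|\ell|^2$ on $\Lambda$.

\subsection{End of the proof of Part (I)}\label{ss42}
For small $r>0$ and $|\ell|\le r$, set
\begin{equation}\label{eq42}
a(\ell):=\big((\ell\cdot w_i)^+\big)_{1\le i\le N},\qquad
\Psi_r(\ell):=F(a(\ell))-\sum_{\alpha\in I}(\lambda_\alpha^-+\delta r)\,e_\alpha .
\end{equation}
We have $a(\ell)\in\R^N_+$ and $\|a(\ell)\|\le r\sum_i|w_i|$. By Lemma \ref{lem32}, $\Psi_r$ is continuous on the ball $|\ell|\le r$, and, uniformly on the sphere $|\ell|=r$,
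\begin{equation}\label{eq43}
\ell\cdot\Psi_r(\ell)=Q(\ell)-\delta r\sum_{\alpha\in I}\lambda_\alpha+o(r^2)\ \ge\ \delta r^2+o(r^2).
\end{equation}
For every small $r$ this is positive, and then $\Psi_r$ vanishes at some point $\ell_r$ of the ball. Indeed, otherwise $-r\Psi_r/|\Psi_r|$ would have a fixed point $\ell$ by (F3), and this point would satisfy $|\ell|=r$ and $\ell\cdot\Psi_r(\ell)<0$.

Take $a:=a(\ell_r)$. The equation $\Psi_r(\ell_r)=0$ gives
\[
h^\beta(x_a(T))=0\quad(1\le\beta\le q),\qquad F_\alpha(a)\ge\delta r\quad(\alpha\in I).
\]
Since $y_a(T)=O(r)$, (A1) and \eqref{eq31} show that, for small $r$,
\begin{align*}
J(x_a,u_a)-J(x_0,u_0)&=F_0(a)+o(r)>0,\\
g^\alpha(x_a(T))&=F_\alpha(a)+o(r)>0 &&(\alpha\in I\setminus\{0\}),\\
g^\alpha(x_a(T))&=g^\alpha(z)+O(r)>0 &&(\alpha\notin I).
\end{align*}
So $(x_a,u_a)$ is admissible and strictly better than $(x_0,u_0)$, a contradiction.

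Hence some $\ell\ne0$ satisfies \eqref{eq22}. We fix it and put $p:=p_\ell$. Only (CH) remains. The function $\phi(t,\zeta):=H_\ell(t,x_0(t),\zeta)$ is uniformly continuous on the compact set $[0,T]\times\overline{u_0([0,T])}$. By (MP), $\bar H(t)$ is the maximum of $\phi(t,\cdot)$ over $\overline{u_0([0,T])}$. Therefore $\bar H$ is continuous. \qed

\subsection{Proof of Part (II)}
Let $u_0$ be continuous at $t$. Then it is continuous on an interval $V$ which is a neighborhood of $t$ in $[0,T]$, and $x_0$ and $p$ are $C^1$ on $V$. By the chain rule,
\begin{align*}
\partial_1\phi(s,\zeta)={}&\partial_1H_B(s,x_0(s),\zeta,p(s),\lambda_0)\\
&+D_2H_B(s,x_0(s),\zeta,p(s),\lambda_0)\,x_0'(s)+p'(s)f(s,x_0(s),\zeta),
\end{align*}
and this is continuous on $V\times U$. At $(s,\zeta)=(t,u_0(t))$ the last two terms are $-p'(t)x_0'(t)$ and $p'(t)x_0'(t)$, so they cancel. For $s\in V$, (MP) gives
\[
\phi(s,u_0(t))-\phi(t,u_0(t))\le\bar H(s)-\bar H(t)\le\phi(s,u_0(s))-\phi(t,u_0(s)).
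\]
By the mean value theorem, both bounds equal $(s-t)\,\partial_1\phi(t,u_0(t))+o(|s-t|)$. Thus $\bar H'(t)=\partial_1H_B(t,x_0(t),u_0(t),p(t),\lambda_0)$. The right-hand side is piecewise continuous in $t$ and $\bar H$ is continuous, so $\bar H\in PC^1([0,T],\R)$. \qed

\subsection{Proof of Part (III)}
Suppose that $\lambda_0=0$ and that $p$ vanishes at some time. Then (AE) is linear and homogeneous, so $p(T)=0$ by uniqueness. In view of (TC), (Si) and (S$\ell$), condition $(QC,1)$ forces all the other multipliers to vanish. This contradicts (NN), and the proof of Theorem \ref{th11} is complete. \qed

\section{Proof of the principle for the problem of Mayer}
Parts (I) and (II) of Theorem \ref{th12} are the case $f^0=0$ of Theorem \ref{th11}. In this case (AE) is homogeneous whatever the value of $\lambda_0$. If $p$ vanishes at some time, then $p(T)=0$, and $(QC,0)$ together with (TC), (Si) and (S$\ell$) contradicts (NN). \qed

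\begin{remark}\label{rem51}
Theorem \ref{th12} implies in a few lines that the closed unit ball of $\R^q$ has no continuous retraction onto its sphere, which is a standard equivalent form of (F3).

Suppose that $R$ is such a retraction, and extend it by the identity outside the ball. Define $h:\R\times\R^q\to\R^q$ by $h(s,y):=s^2R(y/s^2)$ for $s\ne0$, and $h(0,y):=y$. Then $h$ vanishes only at the origin, and $|h(s,y)-y|\le2s^2$. So $h$ is continuous, and it is differentiable at the origin with differential $(s,y)\mapsto y$.

Take $E=\Omega=U=\R^{1+q}$, $f(t,\xi,\zeta)=\zeta$, $\xi_0=0$, $m=0$, $g^0(s,y)=s$ and the constraint $h(x(T))=0$. The zero process is optimal. Condition (MP) forces $p=0$, and (TC) then gives $\lambda_0=0$ and $\mu=0$, contrary to (NN).
\end{remark}

\end{document}
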